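# A Short Proof of Incremental Learnability for Dispersed and Choice Iteration Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the two theorems of Béchet, Dikovsky and Foret on the incremental learnability of $K$-star revealing Categorial Dependency Grammars, with dispersed and with choice iteration. The same operation on types is applied to the examples and to the target grammar, and both theorems follow from a single lemma on strings. The original definition of the dispersed class admits a second, wider reading. We show that the dispersed theorem fails under that reading, and we prove what remains true.

**Keywords:** Grammatical inference, Categorial dependency grammar, Incremental learning, Dispersed iteration, Choice iteration.

## 1 Introduction

A learner in the sense of Gold [8] reads an enumeration of the objects generated by an unknown grammar and proposes a grammar after each of them. It succeeds if:

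(i) its proposals change only finitely often, and

(ii) the last proposal generates exactly the enumerated objects.

The objects may be strings or structures. For classical categorial grammars, positive results were obtained by bounding the number of types per word [5, 9].

Categorial Dependency Grammars (CDG) [6] generate dependency structures (DS), whose labelled arcs lead from governors to subordinates. Their iterated types express the repeatable dependencies of Mel'čuk [11], such as the one between a verb and its circumstantials. Unrestricted iteration prevents learning from DS. Béchet, Dikovsky and Foret [1] therefore introduced the *$K$-star revealing* grammars, in which $K$ repetitions of a dependency license any number of them. In [2, Theorems 2 and 3] they established incremental learnability for two further kinds of iteration, *dispersed* and *choice*. Béchet and Foret later proposed a syntactic condition on types [3] and gave a journal account of the subject [4]. We know these last two papers through their abstracts, and our comparison of proofs is with [2].

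The proof in [2] treats the two kinds of iteration separately. Each needs a syntactic order on grammars and three lemmas. The main lemma selects a smallest suitable type in a closure of the target grammar and compares it with the learned type, argument by argument.

Here the learner's own generalization step, which we call *saturation*, is extended to arbitrary types and applied to the target as well. It then suffices to check that saturation preserves the inclusion of an example in a type. This takes one factorization of a string, the same for both kinds of iteration. The two syntactic orders and the selection of a smallest type are no longer needed.

The algorithms, the vicinities and the counting argument for stabilization come from [1, 2]. Saturated types are close in spirit to the syntactic condition of [3]. Learning by least generalizations is classical for $k$-testable languages [7]. The closest argument known to us is that of Linard, de la Higuera and Vaandrager [10, Theorem 3], who learn a union by generalizing each example separately. No result of these papers is used in our proofs.

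Section 2 describes the grammars and Section 3 the learning model. Section 4 contains the main theorem. Section 5, on which the main theorem does not depend, settles an ambiguity in the definition of the dispersed class.

## 2 Categorial Dependency Grammars with Iterated Types

### 2.1 Types and Grammars

**Definition 1.** Fix sets of *dependency names* (*names* for short) and of *valency names*. A valency name $\nu$ gives four *polarized valencies* $\swarrow\nu$, $\nwarrow\nu$, $\nearrow\nu$, $\searrow\nu$ and two *anchors* $\#(\swarrow\nu)$, $\#(\searrow\nu)$. A *letter* is a dependency name or an anchor. A *potential* is a string of polarized valencies.

A *type* $[\alpha\backslash h/\beta]^P$ consists of a head letter $h$, a potential $P$ and two *sides* $\alpha,\beta$ of one of the following kinds.

1. A *choice side* is a finite sequence of letters and of iterations $A^*$, where $A$ is a finite set of names. Empty iterations are omitted.
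2. A *dispersed side* is a pair $\langle A;p\rangle$, where the iteration $A$ is a finite set of names and $p$ is a string of letters.

Occurrences of letters outside iterations are called *plain*.

For $A=\{d_1,\dots,d_k\}$, the two iterations are written $(d_1|\cdots|d_k)^*$ and $\{d_1^*,\dots,d_k^*\}$ in [2]. We list each side from the nearest subordinate to the farthest.

A side can *absorb* a letter (rules **L** and **I**) or shrink silently (rule **Ω**). Below, $\ell$ is a letter and $d\in A$.

| Rule | Choice | Dispersed |
|---|---|---|
| **L** | $\ell\gamma\xrightarrow{\ell}\gamma$ | $\langle A;\ell p\rangle\xrightarrow{\ell}\langle A;p\rangle$ |
| **I** | $A^*\gamma\xrightarrow{d}A^*\gamma$ | $\langle A;p\rangle\xrightarrow{d}\langle A;p\rangle$ |
| **Ω** | $A^*\gamma\to\gamma$ | $\langle A;p\rangle\to\langle A\setminus\{d\};p\rangle$ |

A type with empty sides is identified with its head, carrying the same potential. The left rules of the calculus are:

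- $\ell^{P_1}\,[\alpha\backslash h/\beta]^{P_2}\vdash[\alpha'\backslash h/\beta]^{P_1P_2}$ if $\alpha\xrightarrow{\ell}\alpha'$;
- $[\alpha\backslash h/\beta]^{P}\vdash[\alpha'\backslash h/\beta]^{P}$ if $\alpha\to\alpha'$;
- rule **D**: a potential $P_1(\swarrow\nu)P(\nwarrow\nu)P_2$ may be replaced by $P_1PP_2$ if $P$ contains neither $\swarrow\nu$ nor $\nwarrow\nu$.

The right rules are symmetric, with **D** pairing $\nearrow\nu$ and a later $\searrow\nu$. Each absorption creates a *local* arc labelled $\ell$ from the absorbing word to the absorbed one. Each use of **D** creates its own *discontinuous* arc, labelled by the paired valencies, between the words that supplied them.

**Definition 2.** A *dispersed* (respectively *choice*) *CDG* $G$ is given by a lexicon $\lambda$ which assigns to each of finitely many words a finite set of types with dispersed (respectively choice) sides. Suppose that types assigned to the words of a sentence reduce to the distinguished name $S$ with empty potential. The sentence together with the arcs created by this proof is then a *DS generated by* $G$. The set of these DS is $\Delta(G)$, and $G\equiv_s G'$ means $\Delta(G)=\Delta(G')$.

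Rule **D** is bracket matching, with one kind of bracket for each pair $(\swarrow\nu,\nwarrow\nu)$ or $(\nearrow\nu,\searrow\nu)$. It can be postponed to the end of a proof, since the other rules only concatenate potentials. So a word's potential matters only through three numbers per kind: those of its unmatched closing brackets, its matched pairs and its unmatched opening brackets. We identify potentials having the same numbers. These numbers can be read from the DS, where they count the arcs of that kind joining the word to earlier words, to itself and to later words.

### 2.2 Instances and Vicinities

Let $L(\alpha)$ be the set of strings that the side $\alpha$ can absorb while becoming empty. By the table, a choice side denotes $L(\alpha)$ as a regular expression, and

$$L(\langle A;p_1\cdots p_n\rangle)=A^*p_1A^*\cdots p_nA^*.$$

We regard a string $u$ both as a choice side and as the dispersed side $\langle\emptyset;u\rangle$.

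**Definition 3.** An *instance* of $[\alpha\backslash h/\beta]^P$ is a type $[u\backslash h/u']^P$ with $u\in L(\alpha)$ and $u'\in L(\beta)$.

The *vicinity* of a word occurrence in a DS is the type $[u\backslash h/u']^P$ in which $u$ and $u'$ list the labels of its outgoing local arcs on the left and on the right, $h$ labels its incoming local arc ($h=S$ for the root), and $P$ is read from its discontinuous arcs.

**Proposition 1.** *Let $D$ be a DS generated by some CDG. Then $D\in\Delta(G)$ if and only if the vicinity of every occurrence of a word $w$ in $D$ is an instance of a type of $w$ in $G$.*

*Proof.* In a proof of $D$, the sides of each word's type absorb the two strings of its vicinity and become empty. The type also has the head and the potential of the vicinity. So the vicinity is an instance of it.

Conversely, take any proof of $D$, and give each word occurrence a type of $G$ having its vicinity as an instance. The new sides can absorb the same strings as the old ones, and heads and potentials are unchanged. With suitable **Ω** steps, we can thus perform the same absorptions in the same order, and then the same pairings. This yields $D$. ∎

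Write $s\sqsubseteq t$ if every instance of $s$ is an instance of $t$. Write $G\sqsubseteq G'$ if, for every type $s$ of a word in $G$, the same word has a type $t$ in $G'$ with $s\sqsubseteq t$. By Proposition 1,

$$G\sqsubseteq G'\quad\Longrightarrow\quad\Delta(G)\subseteq\Delta(G').\tag{1}$$

## 3 Incremental Learning

A *training sequence* for $G$ is an enumeration $\sigma$ of $\Delta(G)$. We denote its first $i$ terms by $\sigma[i]$. An inference algorithm computes a grammar $H_i$ from $\sigma[i]$.

**Definition 4.** The algorithm *learns* $G$ if, on every training sequence for $G$, the hypotheses $H_i$ stabilize on a grammar $H\equiv_s G$. It does so *incrementally* if on these sequences it is also

1. *monotonic*: the lexicon of $H_i$ is included in that of $H_{i+1}$;
2. *faithful*: $\Delta(H_i)\subseteq\Delta(G)$;
3. *expansive*: $\sigma[i]\subseteq\Delta(H_i)$.

A class is *(incrementally) learnable from DS* if one algorithm, whose hypotheses belong to the class, (incrementally) learns all its members.

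In [2], monotonicity refers to two orders $\preceq_{disp}$ and $\preceq_{ch}$. Both contain the inclusion of lexicons by definition, so condition 1 implies monotonicity for either order.

## 4 Incremental Learning of Dispersed and Choice Iteration

Fix $K>1$ and one of the two kinds of sides. A name is *repeated* in a side if it has at least $K$ plain occurrences there or belongs to an iteration of that side. Anchors cannot be iterated and never count as repeated.

**Definition 5.** The *$K$-star-generalization* $\mathcal C^K(G)$ is obtained by closing the set of types of each word under the following operations on either side.

For a dispersed side in which $d$ is repeated:

- (D1) delete all plain occurrences of $d$ and add $d$ to the iteration;
- (D2) delete all plain occurrences of $d$.

For a choice side:

- (C1) replace each plain occurrence of a repeated name $d$ by $d^*$;
- (C2) replace adjacent iterations $A^*B^*$ by $(A\cup B)^*$;
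- (C3) remove a name from an iteration, which disappears if it becomes empty.

The grammar $G$ is *$K$-star revealing* if $\mathcal C^K(G)\equiv_s G$.

These are Definitions 7, 8, 10 and 11 of [2]. For choice sides, [2] states explicitly that an iterated name counts as repeated. For dispersed sides it does not say how an iterated name is counted, and we use the same convention. Section 5 shows that the dispersed theorem is false if only plain occurrences count.

**Definition 6.** Let $R$ be the set of names repeated in a side $\alpha$, and let $p_1,\dots,p_n$ be, in order, the plain occurrences of letters outside $R$. The *saturation* $\widehat\alpha$ is defined as follows.

1. If $\alpha$ is dispersed, then $\widehat\alpha=\langle R;p_1\cdots p_n\rangle$. We put $A_0=\dots=A_n=R$.
2. If $\alpha$ is a choice side, the $p_j$ cut it into gaps numbered $0,\dots,n$. Let $A_i$ be the set of names occurring in gap $i$. Then $\widehat\alpha=A_0^*p_1A_1^*\cdots p_nA_n^*$.

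The saturation $\widehat t$ of a type $t$ is obtained by saturating both sides.

For example, when $K=2$, the string $abcadb$ has the dispersed saturation $\langle\{a,b\};cd\rangle$ and the choice saturation $(a|b)^*\,c\,a^*\,d\,b^*$.

For both kinds of sides the definition gives

$$L(\alpha)\subseteq L(\widehat\alpha)=A_0^*p_1A_1^*\cdots p_nA_n^*,\qquad\text{with no }p_j\text{ in any }A_i.\tag{2}$$

**Theorem 1.** *For every $K>1$, the class of dispersed $K$-star revealing CDG and the class of choice $K$-star revealing CDG are incrementally learnable from DS.*

The algorithm is given in Fig. 1 and the proof in the Appendix.

> **Input:** $\sigma[i]$. **Output:** the CDG $H_i$.
>
> Start with the empty lexicon.
>
> For each occurrence of a word $w$ in a DS of $\sigma[i]$, compute its vicinity $v$ and add $\widehat v$ to the types of $w$.

**Fig. 1.** Inference by saturation

*Remark 1.* According to the kind of sides, this is the algorithm $\mathbf{TGE}^{(K)}_{disp}$ or $\mathbf{TGE}^{(K)}_{ch}$ of [2], with anchors left plain. Saturation takes one pass to count names and one to rewrite the side. The running time is therefore linear when dictionary operations have unit cost.

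*Remark 2.* The proof of faithfulness uses only the inclusion $\sigma[i]\subseteq\Delta(G)$. Hence $\Delta(H_i)$ is the least DS-language of the class containing the sample.

## 5 A Wider Reading of Dispersed Revealing

Suppose that (D1) and (D2) are allowed only for names with at least $K$ *plain* occurrences. Call a dispersed CDG *weakly $K$-star revealing* if its closure under these restricted operations generates no new DS. This class contains the dispersed class of Theorem 1. The two conditions agree on grammars in which no side has a name both plain and iterated.

The wider class admits sides such as $\langle\{a\};ab\rangle$, where $a$ is repeatable but not optional. This prevents a faithful and expansive learner from keeping its hypotheses in the class.

**Theorem 2.** *Let $K>1$ and let $\mathcal W$ be the class of weakly $K$-star revealing CDG.*

1. *No algorithm with hypotheses in $\mathcal W$ is faithful and expansive for all members of $\mathcal W$.*
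2. *Some algorithm whose hypotheses are dispersed CDG incrementally learns all members of $\mathcal W$.*
3. *The class $\mathcal W$ is learnable from DS, with hypotheses in $\mathcal W$.*

The proof is in the Appendix.

## 6 Conclusion

Dispersed and choice iteration are learnable for the same reason. The plain letters of a saturated side cannot be repeated in any string it accepts, so saturating that string does not lead out of the side's language. The argument needs no bound on the number of types, on potentials or on anchors, and no advance knowledge of the alphabets. It would be natural to look for a saturation of types combining both iterations, the case left for further study in [2].

## APPENDIX

### Proof of Theorem 1

**Lemma 1.** *If $v$ is an instance of $t$, then $\widehat v\sqsubseteq\widehat t$.*

*Proof.* Let $\alpha$ be a side of $t$ and $u$ the corresponding side of $v$. By (2),

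$$u=u_0p_1u_1\cdots p_nu_n\qquad\text{with }u_i\in A_i^*.$$

Since $p_j$ lies in no $A_i$, it occurs in $u$ exactly as often as in $\alpha$, so it is not repeated in $u$. Saturating $u$ therefore keeps every $p_j$.

Each choice iteration so created lies within one factor $u_i$ and consists of names of $u_i$. A dispersed iteration consists of names of $u_0,\dots,u_n$, and in this case all the $A_i$ are equal. Either way,

$$L(\widehat u)\subseteq A_0^*p_1A_1^*\cdots p_nA_n^*=L(\widehat\alpha).\qquad∎$$

Now let $G$ be $K$-star revealing and run the algorithm of Fig. 1 on a training sequence for $G$. It only adds types, so it is monotonic. Every vicinity $v$ is an instance of $\widehat v$ by (2), so it is expansive by Proposition 1.

*Faithfulness.* By Proposition 1, each observed vicinity $v$ of a word $w$ is an instance of a type $t$ of $w$ in $G$. Lemma 1 gives $\widehat v\sqsubseteq\widehat t$. The type $\widehat t$ is reached from $t$ by applying (D1) to every repeated name or, for choice sides, by applying (C1) to every repeated name and then (C2) as long as possible. So $\widehat t$ is a type of $w$ in $\mathcal C^K(G)$. Hence $H_i\sqsubseteq\mathcal C^K(G)$, and by (1),

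$$\Delta(H_i)\subseteq\Delta(\mathcal C^K(G))=\Delta(G).$$

*Convergence.* With $v$ and $t$ as above, $\widehat v$ has the head, the potential and the anchor occurrences of $t$, and uses only names of $t$. Each of its sides has fewer than $K$ plain occurrences of each name and at most one iteration per gap. Thus each of the finitely many types of $G$ gives finitely many possible $\widehat v$, and the growing lexicon stabilizes. The limit grammar generates all of $\Delta(G)$ by expansiveness, and nothing else by faithfulness.

*Membership in the class.* A saturated side has no plain occurrence of a repeated name and no adjacent iterations. Among the operations of Definition 5, only (C3) can change a side with these two properties. It preserves both and does not enlarge the language of the side. Hence $\mathcal C^K(H_i)\sqsubseteq H_i\sqsubseteq\mathcal C^K(H_i)$, and $H_i$ is $K$-star revealing by (1). ∎

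### Proof of Theorem 2

Call a string *sparse* if every name occurs in it fewer than $K$ times. Call a dispersed CDG *sparse* if $p$ is sparse in each of its sides $\langle A;p\rangle$. Sparse grammars belong to $\mathcal W$, since no restricted operation applies to them.

Conversely, let $G\in\mathcal W$. In every side, apply (D1) to each name with at least $K$ plain occurrences. The resulting sparse grammar lies between $G$ and its restricted closure for $\sqsubseteq$. By (1), every member of $\mathcal W$ is thus equivalent to a sparse grammar.

**Part 1.** For $0\le j<K$, let $G_j$ be the sparse grammar

$$x\mapsto[a],\qquad y\mapsto[b],\qquad z\mapsto[\langle\{a\};\,b^jab^{K-1-j}\rangle\backslash S].$$

Each $G_j$ generates the DS $D$ on the sentence $(xy)^{K-1}xz$ in which $z$ governs all other words, through the labels $u=(ab)^{K-1}a$. So each has a training sequence beginning with $D$.

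Suppose that a faithful and expansive algorithm returns $H\in\mathcal W$ on the single example $D$. Then $D\in\Delta(H)\subseteq\Delta(G_j)$ for all $j$. We may replace $H$ by an equivalent sparse grammar.

The left side of the type used for $z$ in a proof of $D$ has fewer than $K$ plain occurrences of $a$. So one of the $K$ letters $a$ of $u$ is absorbed by rule **I**. Omitting this step and the corresponding word $x$ gives a DS $D'\in\Delta(H)$.

Let $j$ be the number of letters $b$ preceding the omitted $a$ in $u$. No remaining $a$ is preceded by exactly $j$ letters $b$, whereas $G_j$ requires one. Hence $D'\notin\Delta(G_j)$, a contradiction.

**Part 2.** We may assume that the target is sparse. We shorten each observed string while keeping a finite family of its subsequences, an idea going back to Simon [12].

For a string $u$, let $F$ be its set of repeated names. Let $q$ be the lexicographically first among the shortest subsequences of $u$ which contain every sparse subsequence of $u$. In Fig. 1, use $\widetilde u=\langle F;q\rangle$ in place of $\widehat u$ on each side. The algorithm remains monotonic.

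Erasing the names of $F$ from $u$ leaves a sparse string, which is therefore a subsequence of $q$. So $q$ keeps all occurrences of letters outside $F$, and $u\in L(\widetilde u)$. By Proposition 1, the algorithm is expansive.

Suppose that $u\in L(\langle A;p\rangle)$ with $p$ sparse. Then $F\subseteq A$, and $p$ is a subsequence of $q$. A letter outside $A$ occurs equally often in $p$ and in $u$, hence also in $q$. Thus $q\in L(\langle A;p\rangle)$. This language is closed under insertion of names of $F$, so it contains $L(\widetilde u)$. By Proposition 1 and (1), the algorithm is faithful.

The observed strings use finitely many letters and contain a bounded number of anchors. Their sparse subsequences therefore belong to one finite set, of total length $N$, say. Keeping one occurrence in $u$ of each of its sparse subsequences shows that $|q|\le N$. Heads and potentials come from the target, so only finitely many types are added. The algorithm stabilizes, and its limit is correct by expansiveness and faithfulness.

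**Part 3.** We use identification by enumeration [8]. Let $E_1,E_2,\dots$ be an effective list of all sparse grammars, and let $H_i$ be the hypotheses of Part 2. At step $i$, return the first $E_j$ with $j\le i$ that generates the same DS as $H_i$ on sentences of length at most $i$. Return $E_1$ if there is none. The test is effective, since it compares finite computable sets.

Let $E_m$ be the first grammar of the list equivalent to the target. For all large $i$, the grammar $H_i$ is equivalent to the target, so $E_m$ passes the test. Each of $E_1,\dots,E_{m-1}$ differs from the target on some DS and so fails the test for all large $i$. The output therefore stabilizes on $E_m$. ∎
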